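# A Short Proof of the Resource Augmentation PTAS for Connected Area Coverage by Unit Disks

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the maximum area connected subset problem, one must choose at most $k$ of $n$ given unit disks so that their union is connected and as large as possible. Huang, Mari, Mathieu, Mitchell and Mustafa gave a deterministic $(1-\varepsilon)$-approximation running in time $n^{O(1/\varepsilon)}$, provided that $\varepsilon k$ extra disks may be placed anywhere to connect the chosen ones.

We give a short, self-contained proof of their theorem that uses neither guillotine subdivisions nor portals. An optimal solution is modified in one pass by two local rules, and the cost of both is bounded using one probability estimate. As in the original statement, the extra disks do not count towards the covered area.

## 1 Introduction

A connectivity requirement makes coverage problems harder to decompose, because distant parts of a solution can no longer be chosen independently. A basic geometric example is the *Maximum Area Connected Subset* problem (MACS): among $n$ unit disks in the plane, select at most $k$ whose union is connected and has the largest possible area. It models the placement of wireless routers that must be able to reach one another [12].

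Huang, Mari, Mathieu, Mitchell and Mustafa [9, 10] showed that MACS is NP-hard and has a $\frac12$-approximation. Their main result [10, Theorem 3] is a polynomial-time approximation scheme (PTAS) with *resource augmentation*, meaning that $\varepsilon k$ disks from outside the input may be used as connectors.

**Our Contributions.** We reprove this result (Theorem 1), with the same guarantees and running time, by a simpler argument. No outside result is used.

The proof in [10] rests on Mitchell's $m$-guillotine theorem [13], and thus on the existence of favorable cuts and a recursive charging scheme. It applies that theorem to the bounding squares of the disks, transfers the outcome back to disks, and optimizes over all guillotine decompositions. We work with one fixed decomposition for each of $O(n)$ shifts. The charging scheme is replaced by linearity of expectation, and the dynamic program has no cuts to choose.

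We also bound the loss of area directly against the optimum. The dynamic program in [10] counts the area of the extra disks, which can be as large as $\pi\varepsilon k$. This is negligible when the optimum is $\Omega(k)$, but a dense input may have a much smaller optimum. An elementary estimate (Lemma 2) lets us treat all inputs alike.

**Related work.** The conference version [9] obtains a randomized scheme, with a slightly worse running time, from Arora's shifted dissection [1]. We also use a shifted dissection, but cut along whole rows and columns of tiles, as in nested dissection [7]. Shifting for geometric covering goes back to Hochbaum and Maass [8].

One of our two rules, which fills short gaps, is borrowed. Together with its analysis, it is a discrete form of the proximity-based patching that Kisfaludi-Bak, Nederlof and Węgrzycki [11] present as a warm-up for Euclidean TSP. Describing a row of extra disks by its two ends comes from [10, 13], and recording connectivity by a partition of the boundary is standard and also used in [10]. Lemma 2 adapts to unions of disks the classical approximation of a convex set by its extreme points in evenly spaced directions; see [2], and see [6] for quadratic error bounds in convex approximation. Our contribution is the combination of these ideas, in particular the rule that thins a tile according to the size of the cut through it.

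Without the connectivity constraint, approximation schemes were given by Chaplick et al. [5] and, for the volume of a union of fat convex objects, by Bhore, Chan and Manurangsi [3]. For connected submodular maximization in general graphs, see [4, 12].

## 2 Definitions and statement of the result

For a finite set $S\subseteq\mathbb R^2$, let $\mathcal A(S)$ be the area of the union of the closed disks of radius 1 centered at its points. The graph $\mathrm{UDG}(S)$ joins two points of $S$ when their distance is at most 2, and $S$ is *connected* when this graph is.

**Definition 1.** For a finite set $X\subseteq\mathbb R^2$ and an integer $k\ge1$, let $\mathbf{OPT}=\mathbf{OPT}(X,k)$ be the maximum of $\mathcal A(S)$ over all connected $S\subseteq X$ with $|S|\le k$.

**Theorem 1** (Resource augmentation [10])**.** *There is a deterministic algorithm that, given $\varepsilon>0$, a connected set $X\subseteq\mathbb R^2$ of $n$ points and an integer $k\ge 1$, finds in time $n^{O(1/\varepsilon)}$ sets $S\subseteq X$ and $S_{add}\subseteq\mathbb R^2$ such that $S\cup S_{add}$ is connected and*
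$$|S|\le k,\qquad |S_{add}|\le\varepsilon k,\qquad \mathcal A(S)\ge(1-\varepsilon)\,\mathbf{OPT}(X,k).$$

We may assume that $n\ge2$ and $\varepsilon<1$. All hidden constants are absolute. As in [10], we regard the area of a union of disks as computable in polynomial time. The final remark shows that approximate areas suffice.

We will use the following fact twice. If $Y_i'\subseteq Y_i$ for each $i$, then
$$\mathcal A\Big(\bigcup_i Y_i\Big)-\mathcal A\Big(\bigcup_i Y'_i\Big)\le\sum_i\big(\mathcal A(Y_i)-\mathcal A(Y_i')\big). \tag{1}$$
Indeed, a point counted on the left is, for some $i$, covered by the disks of $Y_i$ but not by those of $Y_i'$.

## 3 Proof of Theorem 1: PTAS with resource augmentation

### 3.1 Overview

The proof has a parameter $m=\Theta(1/\varepsilon)$ and three steps.

- We tile the plane and partition the relevant tiles into nested *crosses*. A solution is *light* if it meets each cross in $O(m)$ pieces, where a piece is one input point or one straight row of connectors.
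- We make an optimal solution light. On a cross of size $s$, we keep at most $m/s$ points per tile and fill the gaps shorter than $s/m$. This is cheap because a given tile rarely lies on a large cross.
- We optimize over light solutions by dynamic programming.

### 3.2 The shifted dissection

For integers $i,j$, the *tile* $(i,j)$ is the square $[2i,2i+2)\times[2j,2j+2)$. Two tiles are *close* if their indices differ by at most 1 in each coordinate. Thus each tile is close to nine tiles, itself included. Unit disks centered in tiles that are not close are disjoint.

Since $X$ is connected, we can translate it into the tiles with $1\le i,j\le n$. Let $N$ be the power of two with $n\le N<2n$.

For a power of two $s$, the *window* of *size* $s$ and center $(i,j)$ consists of the tiles $(i',j')$ with $|i'-i|<s$ and $|j'-j|<s$. The middle row and middle column of a window $W$ are its *arms*. Together they form its *cross* $K(W)$, which we also say has size $s$. Each arm has fewer than $2s$ tiles. If $s=1$, then $W=K(W)$. Otherwise $W\setminus K(W)$ consists of four windows of size $s/2$ with centers $(i\pm s/2,\,j\pm s/2)$, called the *children* of $W$.

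Given a *shift* $a\in\{1,\dots,N\}$, the *root* is the window of size $N$ and center $(a,a)$. It contains $X$. From now on, "window" means the root or one of its descendants. The crosses of these windows partition the root. For a tile $\tau$ of the root, let $s(\tau)$ be the size of the cross containing it.

**Lemma 1.** *Let $a$ be uniformly random and let $t>0$. A fixed row of tiles is the middle row of some window of size at least $t$ with probability at most $1/t$, and likewise for columns. Hence $\Pr[s(\tau)\ge t]\le 2/t$ for every tile $\tau$ that meets $X$.*

*Proof.* By induction from the root, both indices of the center of a window of size $s$ are congruent to $a$ modulo $s$. Let $\sigma\in\{1,2,4,\dots\}$ be least with $\sigma\ge t$. If $\sigma>N$, the event is impossible. Otherwise it forces the residue of $a$ modulo $\sigma$, so its probability is at most $1/\sigma\le 1/t$. For the last claim, apply this to the row and the column of $\tau$. □

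The *frame* $F(W)$ is the union of the crosses outside $W$ that contain a tile close to a tile of $W$. A frame consists of at most eight crosses. Indeed, by induction from the root, the tiles bordering one side of $W$ lie in a single cross or outside the root, and only four corner tiles remain. Since tiles of different children are not close, every child $W'$ of $W$ satisfies
$$F(W')\subseteq F(W)\cup K(W). \tag{2}$$

### 3.3 Hubs and light sets

Place a new vertex, called a *hub*, at the center of each tile of the root. Let $G$ be the graph obtained from $\mathrm{UDG}(X)$ by adding the hubs and joining each hub to all other vertices in the nine tiles close to its own. Every edge of $G$ joins vertices in close tiles.

For a vertex set $U$, let $h(U)$ be its number of hubs, and put $\mathcal A(U)=\mathcal A(U\cap X)$. We identify a set of tiles with the set of vertices lying in it.

**Observation 1.** *If $G[U]$ is connected, then adding at most $9h(U)$ points to $U\cap X$ makes it connected.*

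*Proof.* Replace each hub by the centers of the nine tiles close to its own. These nine points form a connected set that includes the position of the hub. Every neighbor of the hub is within distance $\sqrt2$ of one of them. □

**Definition 2.** A *run* is the set of hubs of some consecutive tiles in a row or column. A *piece* is a run or a single point of $X$. For a fixed integer $m\ge 1$, a vertex set is *light* if its intersection with every cross is a union of at most $8m$ pieces.

Every piece is connected in $G$. There are $O(n^3)$ pieces, so a cross or a frame has $n^{O(m)}$ light subsets, and these can be listed in time $n^{O(m)}$.

### 3.4 The structural lemma

We first show that a few of the disks centered in a tile cover almost as much as all of them.

**Lemma 2.** *There is a constant $c_1$ such that, for every finite subset $Y$ of a tile and every real $t>0$, some $Y'\subseteq Y$ with $|Y'|\le t$ satisfies $\mathcal A(Y)-\mathcal A(Y')\le\min\{16,\ c_1/t^2\}$.*

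*Proof.* All the disks lie in a $4\times4$ square, so the loss is at most 16. For $t<4$ we can therefore take $Y'=\emptyset$. For $t\ge4$, let $q=\lfloor t/4\rfloor\ge t/8$ and cut the tile into four unit squares. By (1), it suffices to choose at most $q$ points from a nonempty set $Y$ in a unit square, with loss $O(1/q^2)$.

Take polar coordinates around the center of that square, so that $|y|^2\le\frac12$ for $y\in Y$. In direction $u=(\cos\theta,\sin\theta)$, the disk centered at $y$ extends from the origin to distance
$$r_y(\theta)=\langle y,u\rangle+\sqrt{1-|y|^2+\langle y,u\rangle^2}.$$
The radicand is at least $\frac12$, so $f_y=r_y^2/2$ satisfies $|f_y''|\le M$ for an absolute constant $M$. For nonempty $Y'\subseteq Y$ we have $\mathcal A(Y')=\int_0^{2\pi}\max_{y\in Y'}f_y(\theta)\,d\theta$.

Let $f=\max_{y\in Y}f_y$, $\delta=2\pi/q$ and $\theta_i=i\delta$. For $i=1,\dots,q$, choose $y_i\in Y$ with $f_{y_i}(\theta_i)=f(\theta_i)$, and let $Y'=\{y_1,\dots,y_q\}$. We compare both areas with $\Sigma=\delta\sum_{i=1}^q f(\theta_i)$.

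On $[\theta_{i-1},\theta_i]$, each $f_y$ exceeds its chord by at most $M\delta^2$, and its chord lies below that of $f$. The chords of the periodic function $f$ have total integral $\Sigma$. Hence $\mathcal A(Y)\le\Sigma+2\pi M\delta^2$.

On $[\theta_i-\delta/2,\theta_i+\delta/2]$, the function $f_{y_i}$ is at most $M\delta^2$ below its tangent at $\theta_i$, and this tangent has integral $\delta f(\theta_i)$. Hence $\mathcal A(Y')\ge\Sigma-2\pi M\delta^2$.

The loss is thus at most $4\pi M\delta^2=O(1/q^2)$. □

**Lemma 3** (Structure)**.** *There is a constant $c_2$ such that, for every integer $m\ge1$, there are a shift and a light set $U$ for which $G[U]$ is connected and*
$$|U\cap X|\le k,\qquad h(U)\le \frac{c_2}{m}\,k,\qquad \mathcal A(U)\ge\Big(1-\frac{c_2}{m}\Big)\mathbf{OPT}.$$

*Proof.* Let $X^*$ be an optimal solution. For a tile $\tau$, put $Y_\tau=X^*\cap\tau$, and call $\tau$ *occupied* if $Y_\tau\neq\emptyset$. A *gap* is a nonempty sequence of consecutive unoccupied tiles in a row or column, with an occupied tile immediately before and after it. These two occupied tiles are its *ends*. None of this depends on the shift.

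There are at most $2k$ gaps, since an occupied tile is the left end of at most one gap and the lower end of at most one. There are at most $2\,\mathbf{OPT}$ occupied tiles, since a disk covers area at least $\pi/4$ of the tile containing its center.

Choose the shift uniformly at random, and obtain $U$ from $X^*$ by two rules.

1. **Thin.** Call $\tau$ *crowded* if $|Y_\tau|>m/s(\tau)$. In each crowded tile, keep only the subset of $Y_\tau$ given by Lemma 2 with $t=m/s(\tau)$, and add the hub of $\tau$.
2. **Fill.** If a gap of $g$ tiles lies, together with its ends, on one arm of a cross of size $s>mg$, add the hubs of its $g$ tiles.

Note that on a cross of size $s>m$, every occupied tile is crowded and so receives a hub.

*Connectivity.* Map each discarded point of $X^*$ to the hub of its tile, and each kept point to itself. Adjacent points are mapped to equal or adjacent vertices, so the set produced by the first rule is connected. The second rule adds paths between hubs that are already present.

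*Lightness.* A cross of size $s$ has fewer than $4s$ tiles, each with at most $m/s$ points of $U\cap X$. It therefore contains at most $4m$ such points. It remains to write its hubs as a union of at most $4m$ runs.

If $s\le m$, each hub can be its own run. If $s>m$, consider one arm. Every unfilled gap between two of its occupied tiles has at least $s/m$ tiles, so there are fewer than $2m$ such gaps. The occupied tiles and filled gaps of the arm therefore form at most $2m$ runs. The two arms account for all hubs of $U$ on the cross.

*Number of hubs.* By Lemma 1, an occupied tile $\tau$ is crowded with probability at most $2|Y_\tau|/m$, and a gap of $g$ tiles is filled with probability at most $1/(mg)$. Hence
$$\mathbb E[h(U)]\le\sum_{\tau}\frac{2|Y_\tau|}{m}+\sum_{\text{gaps}}\frac{g}{mg}\le\frac{4k}{m}.$$

*Area.* An occupied tile with $s(\tau)=s$ loses area at most $\min\{16,\ c_1s^2/m^2\}$. By Lemma 1, its expected loss is at most
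$$\sum_{\substack{s=1,2,4,\dots\\ s\le m}}\frac2s\cdot\frac{c_1s^2}{m^2}\;+\;\frac2m\cdot16\;\le\;\frac{4c_1+32}{m}.$$
Summing over the occupied tiles by (1), and adding the bound for the hubs, gives
$$\mathbb E\left[\frac{h(U)}{k}+\frac{\mathbf{OPT}-\mathcal A(U)}{\mathbf{OPT}}\right]\le\frac{c_2}{m},\qquad\text{where } c_2=8c_1+68 .$$
Both terms are nonnegative, so for some shift both are at most $c_2/m$. □

### 3.5 The dynamic program

Fix a shift. A *subproblem* is a pair $(W,B)$, where $W$ is a window and $B\subseteq F(W)$ is light. In this subproblem, the *signature* of a set $T\subseteq W$ consists of

- the numbers $|T\cap X|$ and $h(T)$;
- the number of components of $G[B\cup T]$, and the partition of $B$ that they induce.

We say that $T'$ *dominates* $T$ if they have the same signature and $\mathcal A(B\cup T')\ge\mathcal A(B\cup T)$.

**Lemma 4.** *In time $n^{O(m)}$ one can compute, for every subproblem $(W,B)$, a list $L(W,B)$ of subsets of $W$ such that every light $T\subseteq W$ is dominated by a member of the list.*

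*Proof.* We process the windows by increasing size. Let $W_1,\dots,W_4$ be the children of $W$. For each light $C\subseteq K(W)$, the sets $B_i=(B\cup C)\cap F(W_i)$ are light, since frames are unions of crosses. Form all the *candidates*
$$C\cup T_1\cup\dots\cup T_4,\qquad T_i\in L(W_i,B_i).$$
If $W$ has size 1, the candidates are just the sets $C$. For each signature that occurs, put in $L(W,B)$ one candidate $T$ with that signature that maximizes $\mathcal A(B\cup T)$.

*Correctness.* It suffices to show that every light $T\subseteq W$ is dominated by a candidate. This is clear for size 1. Otherwise take $C=T\cap K(W)$. By induction, $T\cap W_i$ is dominated in $(W_i,B_i)$ by some $T_i\in L(W_i,B_i)$. Replace $T\cap W_i$ by $T_i$ for $i=1,\dots,4$ in turn. The result is a candidate, so we need only check that each replacement preserves the signature in $(W,B)$ and does not decrease the area.

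Let $R$ be the part of the current set $B\cup T$ outside $W_i$. By (2), $R\cap F(W_i)=B_i$. Thus no vertex of $R\setminus B_i$ lies in a tile close to a tile of $W_i$. For every $Q\subseteq W_i$, it follows that
$$\mathcal A(R\cup Q)=\mathcal A(R)+\mathcal A(B_i\cup Q)-\mathcal A(B_i)$$
and
$$G[R\cup Q]=G[R]\cup G[B_i\cup Q].$$
The first identity shows that the area does not decrease. By the second, the components of $G[R\cup Q]$ arise by merging those of $G[R]$ according to the partition of $B_i$, and adding the components of $G[B_i\cup Q]$ that miss $B_i$. The signature of $Q$ gives both the partition and the number of added components. As $B\subseteq R$ and the vertex counts are additive, the signature in $(W,B)$ is preserved.

*Running time.* There are $O(n^2)$ windows, each with $n^{O(m)}$ choices of $B$ and $C$. The three numbers in a signature are $O(n^2)$. The set $B$ is a union of at most $64m$ connected pieces, so its partition is specified by naming, for each piece, the first vertex of its class in some fixed order. Each list therefore has $n^{O(m)}$ members, and each subproblem has $n^{O(m)}$ candidates. □

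*Proof of Theorem 1.* Let $m=\lceil 9c_2/\varepsilon\rceil$. The frame of the root is empty. For each of the $N$ shifts, compute $L(\text{root},\emptyset)$. Among all members $U$ of these lists such that $G[U]$ is connected, $|U\cap X|\le k$ and $h(U)\le\varepsilon k/9$, choose one of largest area.

These three conditions depend only on the signature, and the light set of Lemma 3 satisfies them. By Lemma 4, such a member $U$ exists and $\mathcal A(U)\ge(1-\varepsilon)\mathbf{OPT}$. Return $S=U\cap X$, and let $S_{add}$ consist of the at most $9h(U)\le\varepsilon k$ points from Observation 1. The algorithm is deterministic and takes time $n^{O(m)}=n^{O(1/\varepsilon)}$. □

**Remark.** Lemma 2 is needed only when $\mathbf{OPT}$ is much smaller than $k$. If the first rule simply empties each crowded tile, the lost area is at most $16h(U)=O(k/m)$, which suffices when $\mathbf{OPT}=\Omega(k)$.

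**Remark.** Exact areas are not needed. For rational input, counting the points of a fine grid estimates each area within an additive error $\eta$, in time polynomial in the input length and $1/\eta$. Each selection of a best candidate then loses at most $2\eta$. In the induction of Lemma 4 these losses add up over the $O(n^2)$ windows. Since $\mathbf{OPT}\ge\pi$, it is enough to run the algorithm with $\varepsilon/2$ and to take $\eta$ to be a small constant times $\varepsilon/n^2$.
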